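# Sharp complexity of the exponentiated gradient algorithm with optimal step size in spaces of measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraysse and Rodet studied the exponentiated gradient algorithm with optimal step size for maximizing the entropy plus a concave functional whose differential is $L$-Lipschitz in total variation. Their convergence theorem gives no rate. We prove that the convergence is linear, in value and in relative entropy, from every positive initial density of finite entropy and with constants independent of the dimension. We then determine the complexity of the algorithm. For large $L$, the worst-case number of iterations needed to reduce the optimality gap from $\Delta$ to $\varepsilon\le\Delta/2$ is of exact order $L^3\Delta+L^2\ln(\Delta/\varepsilon)$. We also show how the asymptotic rate depends on the tails of the initial density. Finally, we apply our ascent estimate, which needs no concavity, to variational Bayesian approximation with bounded interactions.

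**keywords:** exponentiated gradient, exact line search, worst-case complexity, infinite dimensional convex optimization, variational Bayesian approximation

## 1. Introduction

Variational Bayesian methods replace an intractable posterior distribution by a separable one. This leads to the maximization, over probability densities, of a functional $F=G+H$, where $H$ is the entropy. The classical solver updates one factor at a time, and its rates for log-concave posteriors are given in [2, 15]. To update all factors at once, Fraysse and Rodet [12] transposed the exponentiated gradient method [13] to densities and chose the step size by exact maximization. Their Theorem 2.1 asserts convergence to a maximizer when $G$ is concave, twice differentiable and has an $L$-Lipschitz differential. The argument proceeds by weak-* compactness and yields no rate.

Rates have since been obtained for other step size rules. The theory of relative smoothness [4, 18], extended to measures in [3], shows that the constant step $1/(1+L)$ gives
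$$\max F-F(q^k)\le \frac{\mathrm{KL}(q^*|q^0)}{(1+1/L)^k-1},\tag{1.1}$$
where $q^*$ is the maximizer. This bound is void when $\mathrm{KL}(q^*|q^0)=\infty$, which can happen when the initial density has lighter tails than $q^*$. Sublinear rates for singular maximizers are found in [6]. Armijo searches were analysed in finite dimension in [17, 10]. The schemes of [5, 16] use arithmetic instead of geometric averages, and linear rates for them are proved in [16].

These results do not give a rate for the optimal step. In Euclidean space such a rate follows from a comparison with one constant step, and the complexity is linear in the condition number [9]. That comparison rests on gradient dominance, which fails for the relative entropy in the Fisher–Rao geometry, even near the optimum [8]. To our knowledge, no rate valid for all initial densities was known for the algorithm of [12], and no matching lower bound.

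Our first contribution is such a rate (Theorem 2.1). It comes from an elementary inequality for the total variation along a geometric path (Lemma 2.4), which lets us use the whole search path instead of a short initial piece. The second contribution is a matching lower bound (Theorem 2.2). In contrast with the Euclidean case, the complexity is quadratic in $L$ near the optimum and cubic away from it. Theorem 2.3 relates the asymptotic rate to the tails of $q^0$.

Section 2 states and proves these results. Section 3 deals with the variational Bayesian functional, and Section 4 concludes. Two constructions are deferred to the Appendix.

## 2. Optimal step size in a space of measures

### 2.1. Preliminaries

Let $(X_i,\pi_i)$, $1\le i\le N$, be probability spaces. Let $\Omega$ be the convex set of tuples $q=(q_1,\dots,q_N)$, where $q_i$ is a probability density with respect to $\pi_i$. Products, powers and normalizations are taken factor by factor. We set
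$$\langle h,v\rangle=\sum_i\int h_iv_i\,d\pi_i,\qquad \|v\|^2=\sum_i\|v_i\|_{L^1(\pi_i)}^2,\qquad \mathrm{KL}(q|q')=\sum_i\int q_i\ln\frac{q_i}{q_i'}\,d\pi_i .$$
Pinsker's inequality reads $\|q-q'\|^2\le2\,\mathrm{KL}(q|q')$. The entropy is $H(q)=-\mathrm{KL}(q|1)$. We write $\Omega_+$ for the set of almost everywhere positive $q\in\Omega$ with finite entropy.

Let $F=G+H$. We assume throughout that $G:\Omega\to\mathbb R$ has a Fréchet differential $g(q)\in\prod_iL^\infty(\pi_i)$, that is,
$$R(\nu,q):=G(q)+\langle g(q),\nu-q\rangle-G(\nu)=o(\|\nu-q\|).$$
Define
$$r(q)\propto e^{g(q)},\qquad D(q)=\mathrm{KL}(q|r(q)).$$
The quantity $\langle g(q),\nu\rangle+H(\nu)+\mathrm{KL}(\nu|r(q))$ does not depend on $\nu$. Hence, for $q$ and $\nu$ of finite entropy,
$$F(\nu)-F(q)=D(q)-\mathrm{KL}(\nu|r(q))-R(\nu,q).\tag{2.1}$$

Suppose that $G$ is concave, so that $R\ge0$. By Pinsker's inequality, $F(\frac{q+q'}2)\ge\frac12(F(q)+F(q'))+\frac18\|q-q'\|^2$. Maximizing sequences are therefore Cauchy, and by upper semicontinuity $F$ has a unique maximizer $q^*$.

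Taking $\nu=(1-t)q^*+t\,r(q^*)$ in (2.1) gives $0\ge tD(q^*)-o(t)$, so $r(q^*)=q^*$. Put $\Delta(q)=F(q^*)-F(q)$. Applying (2.1) in both directions gives
$$\mathrm{KL}(q|q^*)\le \mathrm{KL}(q|q^*)+R(q,q^*)=\Delta(q)\le D(q).\tag{2.2}$$
This is the known entropy sandwich [7, 20].

### 2.2. Statement of the main results

**Hypothesis 1.** *There is $L>0$ such that*
$$|\langle g(q')-g(q),v\rangle|\le L\|q'-q\|\,\|v\|$$
*for all $q,q'\in\Omega$ and all $v\in\prod_iL^1(\pi_i)$ whose components have zero integral.*

Under this hypothesis $|R(\nu,q)|\le\frac L2\|\nu-q\|^2$. We write $\kappa=1+L$.

**Remark 1.** Hypothesis 1 is the Lipschitz condition of [12], with a standard norm on the product space. No second derivative is required. Uniform measures $\pi_i$ on bounded intervals give the entropy of [12], up to a constant. On $\mathbb R$ the entropy is unbounded while $G$ is bounded, so a confining term is needed, and we include it in $\pi_i$.

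For $q\in\Omega_+$, the exponentiated gradient step of size $\alpha\ge0$ is
$$q[\alpha]\propto q\,e^{\alpha(g(q)-\ln q)}\propto q^{1-\alpha}\,r(q)^\alpha .$$
It can always be normalized when $\alpha\le1$.

**Algorithm 1** (Exponentiated gradient with optimal step size [12]).

1. Choose $q^0\in\Omega_+$.
2. At iteration $k$, choose $\alpha_k\ge0$ such that $F(q^k[\alpha_k])\ge\max_{0\le\alpha\le1}F(q^k[\alpha])$.
3. Set $q^{k+1}=q^k[\alpha_k]$ and return to 2.

This covers exact maximization over $[0,1]$ and over all $\alpha\ge0$. For concave $G$ we write $\Delta_k=\Delta(q^k)$.

**Theorem 2.1.** *Let $(q^k)$ be given by Algorithm 1.*

*(i) If $G$ satisfies Hypothesis 1, whether it is concave or not, then*
$$F(q^{k+1})-F(q^k)\ge\frac1{4\kappa^2}\min\Big\{D(q^k),\frac1{8L}\Big\}.$$

*(ii) If $G$ is concave and satisfies Hypothesis 1, then for every $k$*
$$\tfrac12\|q^k-q^*\|^2\le\mathrm{KL}(q^k|q^*)\le\Delta_k\le\Delta_0\exp\Big(8L\Delta_0-\frac k{4\kappa^2}\Big).$$
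*Moreover $\Delta_{k+1}\le\big(1-\frac1{L^2+L+1}+o(1)\big)\Delta_k$ as $k\to\infty$.*

*(iii) Suppose only that $0\le R(\nu,q)\le\omega(\|\nu-q\|)$, where $\omega$ is nondecreasing and $\omega(t)=o(t)$ at $0$. Then $\Delta_k\to0$. If $\omega(t)=Mt^{1+\beta}$ with $0<\beta<1$, then $\Delta_k=O(k^{-\beta/(1-\beta)})$.*

Let $T(L,\Delta,\varepsilon)$ be the supremum of $\min\{k:\Delta_k\le\varepsilon\}$. It is taken over all $N$, all spaces, all concave $G$ satisfying Hypothesis 1, and all runs with $\Delta_0\le\Delta$.

**Theorem 2.2.** *There are absolute constants $c,C,L_0>0$ such that, for $L\ge L_0$ and $0<\varepsilon\le\Delta/2$,*
$$c\Big(L^3\Delta+L^2\ln\frac\Delta\varepsilon\Big)\le T(L,\Delta,\varepsilon)\le C\Big(L^3\Delta+L^2\ln\frac\Delta\varepsilon\Big).$$
*The lower bound holds with $G$ twice differentiable and with each step that is counted being the unique maximizer over all $\alpha\ge0$.*

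In these examples $N$ depends on $L$, $\Delta$ and $\varepsilon$. The next result concerns fixed problems.

**Theorem 2.3.** *(i) Let $G$ be concave and satisfy Hypothesis 1, and let all the steps lie in $[0,1]$. If $\int|\ln q_i^0|^p\,d\pi_i<\infty$ for some $p\in(0,1]$ and all $i$, then*
$$\limsup_k\Delta_k^{1/k}\le\Big(\frac L{L+1}\Big)^p.$$

*(ii) Let $L>1$ and $2/\kappa\le p<1$. There are a concave quadratic $G$ satisfying Hypothesis 1, with $N=2$, and a $q^0\in\Omega_+$ whose logarithm has moments of all orders less than $p$, with the following properties. Every optimal step is unique, and for some $S_0>0$*
$$\Delta_k\ge S_0\Big(\frac{L-1}{L+1}\Big)^{pk}\qquad\text{for all }k.$$

For $p=1$, the assumption in (i) means $\mathrm{KL}(q^*|q^0)<\infty$, and the optimal step attains the factor in (1.1). For $p<1$, (i) covers initial densities for which (1.1) is void.

Let $\rho(L)$ be the supremum of $\limsup_k\Delta_k^{1/k}$ over all concave problems satisfying Hypothesis 1 and all runs. Theorem 2.1(ii) and Theorem 2.3(ii) with $p=2/\kappa$ give, for $L>1$,
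$$\frac1{L^2+L+1}\le1-\rho(L)\le\frac4{L^2-1}.$$

**Remark 2.** The lower bounds concern the greedy step size, not all algorithms. Hoeffding's lemma and (2.2) give $\mathrm{KL}(q^*|r(q^0))\le L^2\Delta_0$. By (1.1), one unit step followed by constant steps $1/\kappa$ therefore needs only $O(\kappa\ln(\kappa\Delta/\varepsilon))$ iterations.

### 2.3. Proof of Theorem 2.1

We first compare the displacements at two points of a geometric path.

**Lemma 2.4.** *Let $q,r\in\Omega$ be positive, and let $q[\alpha]\propto q^{1-\alpha}r^\alpha$. For $0<a\le\alpha\le1$,*
$$\|q[\alpha]-q\|\le\frac\alpha a\,\|q[a]-q\|+2\,\mathrm{KL}(q|q[\alpha]).$$

*Proof.* By Minkowski's inequality it suffices to treat one factor. Put $t=\alpha/a\ge1$, $w=q[a]/q$ and $Z=\int w^tq\,d\pi$. Then $q[\alpha]=w^tq/Z$, and $Z\ge1$ by Jensen's inequality.

If $w\le1$, then
$$1-w^t/Z=(1-w^t)+w^t(1-1/Z)\le t(1-w)+\ln Z.$$
If $w>1$, then $1-w^t/Z\le1-1/Z\le\ln Z$. Therefore
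$$\|q[\alpha]-q\|=2\int(1-w^t/Z)_+\,q\,d\pi\le t\|q[a]-q\|+2\ln Z.$$
Finally, $\mathrm{KL}(q|q[\alpha])=t\,\mathrm{KL}(q|q[a])+\ln Z\ge\ln Z$. □

Fix $q\in\Omega_+$ and write $r=r(q)$, $D=D(q)$ and $f=\ln(r/q)$. For $\alpha\in[0,1]$ set
$$P(\alpha)=D-\mathrm{KL}(q[\alpha]|r),\qquad\tau(\alpha)=\|q[\alpha]-q\|,\qquad\gamma=\max_{0\le t\le1}F(q[t])-F(q).$$
We have $qe^{\alpha f}\le q+r$, and $|x\ln x|\le1+(q/r)\ln_+(q/r)$ for $x=(q/r)^{1-\alpha}$. By dominated convergence, $P$, $\tau$ and $F(q[\cdot])$ are continuous on $[0,1]$. Also $P(0)=0$ and $P(1)=D$. By (2.1),
$$\gamma\ge P(\alpha)-R(q[\alpha],q).\tag{2.3}$$

Let $\psi(\alpha)=\sum_i\ln\int q_ie^{\alpha f_i}d\pi_i$. For $0<\alpha<1$ we have $D=-\langle f,q\rangle$ and
$$\mathrm{KL}(q|q[\alpha])=\psi+\alpha D,\qquad\mathrm{KL}(q[\alpha]|q)=\alpha\psi'-\psi,\qquad\mathrm{KL}(q[\alpha]|r)=(\alpha-1)\psi'-\psi .$$
It follows that
$$\alpha P(\alpha)=\mathrm{KL}(q|q[\alpha])+(1-\alpha)\,\mathrm{KL}(q[\alpha]|q).\tag{2.4}$$
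For $\alpha=1$ this holds without the last term. Pinsker's inequality and Lemma 2.4 now give, for $0<a\le\alpha\le1$,
$$P(\alpha)\ge\Big(\frac1\alpha-\frac12\Big)\tau(\alpha)^2,\qquad\tau(\alpha)\le\frac{\tau(a)}a+2P(\alpha).\tag{2.5}$$

*Proof of (i).* For $0<a\le1/\kappa$, (2.3) and (2.5) give
$$\gamma\ge\Big(\frac1a-\frac\kappa2\Big)\tau(a)^2\ge\frac\kappa2\,\tau(a)^2 .$$
Use this bound directly if $\alpha\le1/\kappa$, and use (2.5) with $a=1/\kappa$ otherwise. In both cases $\tau(\alpha)\le\sqrt{2\kappa\gamma}+2P(\alpha)$. Since $P$ takes every value in $[0,D]$, (2.3) yields
$$x\le\gamma+\frac L2\big(\sqrt{2\kappa\gamma}+2x\big)^2\qquad\text{for every }x\in[0,D].\tag{2.6}$$
The right side is at most $(1+2L\kappa)\gamma+4Lx^2\le2\kappa^2\gamma+4Lx^2$. The choice $x=\min\{D,1/(8L)\}$ gives $x/2\le2\kappa^2\gamma$, which is (i).

*Proof of (ii).* By (i) and (2.2),
$$\Delta_{k+1}\le\Delta_k-\frac{\min\{\Delta_k,1/(8L)\}}{4\kappa^2}.$$
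As long as $\Delta_k>0$, the quantity $8L\Delta_k+\ln\Delta_k$ thus decreases by at least $1/(4\kappa^2)$ at each iteration. With (2.2), this proves the first claim.

Now apply (2.6) at $q^k$ with $x=\Delta_k$. Since $\gamma\le\Delta_k$, we obtain $\Delta_k\le(1+L\kappa)\gamma+O(\Delta_k^{3/2})$. This is the second claim.

*Proof of (iii).* Let $x>0$ and $\sigma\ge2x$ satisfy $\omega(2\sigma)\le x/2$. For small $x$ one can take $\sigma=2x$. Suppose that $D\ge x$, and choose $\alpha$ with $P(\alpha)=x$.

If $\tau(\alpha)\le2\sigma$, then (2.3) gives $\gamma\ge x/2$. Otherwise (2.5) gives, for all $0<a\le\alpha$, first $\tau(a)/a\ge\sigma$ and then $P(a)\ge\sigma\tau(a)/2$. In this second case $\tau$ takes on $[0,\alpha]$ every value in $[0,2\sigma]$. Thus in both cases
$$\gamma\ge\min\Big\{\frac x2,\ \sup_{0\le t\le2\sigma}\Big(\frac{\sigma t}2-\omega(t)\Big)\Big\}>0 .$$
This bound does not depend on $q$, so $\Delta_k\ge x$ for only finitely many $k$.

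In the Hölder case, for large $k$ take $x=\Delta_k$, $\sigma=\frac12(x/2M)^{1/(1+\beta)}$ and $t=(\sigma/4M)^{1/\beta}$. We get $\Delta_{k+1}\le\Delta_k-c\Delta_k^{1/\beta}$ with $c=c(M,\beta)>0$. Hence $\Delta_k^{1-1/\beta}$ grows at least linearly. □

### 2.4. Proof of Theorem 2.2

The upper bound follows from Theorem 2.1(ii). For the lower bound we use two kinds of factors.

*Two-point factors.* Let $\pi_i$ be uniform on $\{-1,1\}$. The density proportional to $e^{yx}$ has mean $m=\tanh y$ and relative entropy $I(m)$, where $I'=\operatorname{artanh}$ and $I(0)=0$. The distance between two such densities is $|m-m'|$. A step of size $t$ replaces $y$ by $y+t\,\partial_mF$.

*Stable factors.* For $0<p<1$ and $c>0$, let $\nu_{p,c}$ be the law on $(0,\infty)$ with Laplace transform $e^{-c\theta^p}$ [11, XIII.6]. It has moments of all orders less than $p$ and no exponential moment. The density proportional to $e^{-\theta x}$ has relative entropy $(1-p)c\theta^p$. If $G$ does not depend on this factor, a step $t\le1$ replaces $\theta$ by $(1-t)\theta$, and steps $t>1$ cannot be normalized.

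We shall also use the inequality
$$(1-x)^p\ge1-px-(1-p)x^2\qquad(x\le1).\tag{2.7}$$
For $x\ge0$ it follows from the binomial series, whose coefficients of order at least two are negative and sum to $p-1$. For $x<0$ it follows from Taylor's formula.

The next lemma turns a run with constant step into a run with optimal step. Using one new coordinate per iteration goes back to the lower bounds in [19]. Prescribing gradients along a trajectory is the idea behind convex interpolation [21].

**Lemma 2.5.** *Let $\Lambda\ge1$ and $0<\alpha\le1/4$. Let $G$ be concave and satisfy Hypothesis 1 with constant $L_1$, and let $q^{k+1}=q^k[\alpha]$ for $0\le k<n$. Assume that $q^k[t]$ cannot be normalized for $t>1$. Put $\varphi_k(t)=-F(q^k[t])$ and $s_k=-\varphi_k'(\alpha)$. Assume that $0<s_k\le1/10$, that $\Lambda^{-1}\le s_{k+1}/s_k\le\Lambda$, and that*
$$\varphi_k(t)\ge\varphi_k(\alpha)-s_k(t-\alpha)-\frac{s_k}{10\alpha}(t-\alpha)^2\qquad(0\le t\le1).\tag{2.8}$$
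*Then one can append $n+2$ two-point factors, and add to $G$ a concave $C^2$ function of their means, so that:*

- *Hypothesis 1 holds with constant $\max\{L_1,C_\Lambda/\alpha\}$, where $C_\Lambda$ depends only on $\Lambda$;*
- *$\alpha$ is the unique optimal step at each of the first $n$ iterations;*
- *for $k\le n$ the new gap is at least $\Delta(q^k)$, and the new initial gap is at most $\Delta(q^0)+2\alpha s_0$.*

*Proof.* For $0\le k<n$, define $y_{k+1}\in(0,0.4\alpha]$ by
$$y_{k+1}\operatorname{sech}y_{k+1}=\alpha\sqrt{s_k}.$$
Then $\alpha^2s_k\le y_{k+1}^2\le2\alpha^2s_k$. Put $y_0=y_1$ and $y_{n+1}=y_n$. For $0\le k\le n$ put
$$\mu_k=\tanh y_k,\qquad\rho_k=\frac{(1-\alpha)y_k-\mu_k/2}{y_{k+1}} .$$
The numbers $\rho_k$ and $y_{k+1}/\mu_k$ lie between two positive constants that depend only on $\Lambda$. We can therefore choose convex $C^2$ functions $\chi_k$ that vanish on $(-\infty,0]$ and satisfy
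$$\chi_k'(\rho_k\mu_k)=y_{k+1}/\alpha,\qquad\chi_k''\le C_\Lambda/\alpha.$$

Subtract from $F$ the following function of the new means $m=(m_0,\dots,m_{n+1})$:
$$\Gamma(m)=\sum_lI(m_l)+\frac{|m|^2}{4\alpha}+\sum_{k=0}^n\chi_k(\rho_km_k-m_{k+1}).$$
The first sum accounts for the entropy of the new factors. The other terms are convex. Their Hessian is tridiagonal, so its norm is at most $C_\Lambda/\alpha$ after enlarging $C_\Lambda$. This gives the first claim.

Let $(e_l)$ be the canonical basis. At the point $\mu_ke_k$, only $\chi_k$ has a positive argument. By the choice of $\rho_k$,
$$\nabla\Gamma(\mu_ke_k)=\frac{y_ke_k-y_{k+1}e_{k+1}}\alpha .$$
We start at $\mu_0e_0$. A step of size $t$ from $\mu_ke_k$ leads to the point $m(t)$ with natural parameters $y_k(1-t/\alpha)e_k+y_{k+1}(t/\alpha)e_{k+1}$. In particular $m(\alpha)=\mu_{k+1}e_{k+1}$.

For $t\in[0,1]$ write $y=y_{k+1}$, $v=y(t-\alpha)/\alpha$ and $\delta=\tanh(y+v)-\tanh y$. Both $y$ and $y+v$ lie in $[0,0.4]$. Hence $|\delta|\ge0.8|v|$ and $\delta\ge v\operatorname{sech}^2y-v^2/2$. Strong convexity of $\Gamma$ at $m(\alpha)$ gives
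$$\begin{aligned}\Gamma(m(t))-\Gamma(m(\alpha))&\ge\frac{y\delta}\alpha+\frac{\delta^2}{4\alpha}\ge s_k(t-\alpha)+\Big(\frac{0.16}\alpha-0.2\Big)v^2\\&\ge s_k(t-\alpha)+\frac{0.11\,s_k}\alpha(t-\alpha)^2 .\end{aligned}$$
Adding (2.8) shows that $\alpha$ is the unique optimal step.

Finally, $\Gamma\ge\Gamma(0)=0$, and convexity gives $\Gamma(\mu_0e_0)\le y_0\mu_0/\alpha\le2\alpha s_0$. □

*The logarithmic term.* Let $\Delta\le1$, $\alpha\le1/400$ and $p=20\alpha$. Take $G=0$ and one stable factor with initial gap $S_0=3\Delta/4$. Constant steps $\alpha$ give the gaps
$$S_k=S_0(1-\alpha)^{pk}\ge S_0e^{-40\alpha^2k}.$$
Here $\varphi_k(t)=S_k(1-t)^p$ and $s_k=pS_{k+1}/(1-\alpha)\le1/10$. Inequality (2.7) with $x=(t-\alpha)/(1-\alpha)$ gives (2.8), because $p(1-\alpha)\ge10\alpha$.

Apply Lemma 2.5 with $\Lambda=2$, $\alpha=C_2/L$ and $n$ as large as needed. The new initial gap is at most $S_0(1+80\alpha^2)\le\Delta$. For large $L$ we obtain
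$$T(L,\Delta,\varepsilon)\ge cL^2\ln(\Delta/\varepsilon)\qquad(\Delta\le1,\ \varepsilon\le\Delta/2).\tag{2.9}$$

*The cubic term.* Appendix 5.1 applies Lemma 2.5 to a second problem. It proves that, for large $L$ and an absolute constant $C'$,
$$T(L,\Delta,\varepsilon)\ge cL^3\Delta\qquad(\Delta\ge C'/L,\ \varepsilon\le\Delta/2).\tag{2.10}$$

It remains to combine these bounds. If $\Delta<C'/L$, the cubic term is at most a constant times the logarithmic one, and (2.9) suffices. If $C'/L\le\Delta\le1$, both bounds apply. If $\Delta>1$, then $L^2\ln(2\Delta)\le L^3\Delta$. We then use (2.10) and, when $\varepsilon\le1/2$, the bound $T(L,\Delta,\varepsilon)\ge T(L,1,\varepsilon)\ge cL^2\ln(1/\varepsilon)$. □

### 2.5. Proof of Theorem 2.3

Part (ii) is proved in Appendix 5.2. For part (i), we may assume that $\Delta_k>0$ for all $k$, so that $\alpha_k>0$. Fix $a\in(0,1/\kappa)$, and call iteration $k$ *short* if $\alpha_k\le a$. Constants below may depend on $a$ and on the problem, but not on $k$.

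*Step 1: a short iteration squares the gap.* We use the notation of Section 2.3 with $q=q^k$ and $\alpha=\alpha_k\le a$. The path $q[\cdot]$ is differentiable in norm on $(0,1)$. Its velocity $v$ at $\alpha$ satisfies $\|v\|^2\le\psi''(\alpha)$, by the Cauchy–Schwarz inequality. By (2.1), stationarity of $F(q[\cdot])$ at $\alpha$ reads
$$(1-\alpha)\psi''(\alpha)=\langle g(q)-g(q[\alpha]),v\rangle .$$
Hence $(1-\alpha)\|v\|\le L\tau(\alpha)$.

Apply Lemma 2.4 to the pairs $(q[\alpha],q)$ and $(q[\alpha],r)$, with the larger parameter equal to $1$ and the smaller one tending to $0$. This gives
$$\tau(\alpha)\le\alpha\|v\|+2\,\mathrm{KL}(q[\alpha]|q),\qquad\|r-q[\alpha]\|\le\|v\|+2\,\mathrm{KL}(q[\alpha]|r).$$
By (2.4), both divergences are at most $CD$. Thus $(1-\kappa a)\|v\|\le CD$, and so $\|r-q\|\le CD$. By (2.1) and (2.2),
$$\Delta_{k+1}\le\Delta(r)=\Delta_k-D+R(r,q)\le CD^2 .$$
For large $k$, Theorem 2.1(i) gives $D\le4\kappa^2\Delta_k$. Therefore $\Delta_{k+1}\le C\Delta_k^2$.

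Let $\sigma_k$ be the number of short iterations before $k$. Since $\Delta_k$ decreases to $0$, we have
$$\Delta_k\le C\exp(-c\,2^{\sigma_k}).\tag{2.11}$$
If all but finitely many iterations are short, the proof is complete. Otherwise $\sum_k\alpha_k=\infty$, which we now assume.

*Step 2: the contribution of the initial density.* Put $u=\ln(q^0/q^*)$ and $\theta_k=\prod_{j<k}(1-\alpha_j)$. Then $\ln(q^k/q^*)=\theta_ku+b_k$, where $b_0=0$ and, up to constants,
$$b_{k+1}=(1-\alpha_k)b_k+\alpha_k\big(g(q^k)-g(q^*)\big).$$
By Hypothesis 1, each component of $g(q^k)-g(q^*)$ has essential oscillation at most $2L\|q^k-q^*\|$, which tends to $0$. So the oscillation of $b_k$ tends to $0$. If $\tilde q^k\propto q^*e^{\theta_ku}$, it follows that $\tilde q^k/q^k\to1$ uniformly.

Let $\chi(x)=xe^x-e^x+1$. For $\theta\in[0,1]$ we have
$$\chi(\theta u)\le\theta^p|u|^p+\theta\chi(u).$$
Indeed $\chi(x)\le\min\{x^2,1\}$ for $x\le0$, while $\chi$ is convex on $[0,\infty)$ with $\chi(0)=0$.

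In each factor let $Z=\int q^*e^{\theta_ku}d\pi$, which is at least $\int\min\{q^0,q^*\}\,d\pi>0$. Since $Z\ln Z\ge Z-1$,
$$Z\,\mathrm{KL}(\tilde q^k|q^*)\le\int\chi(\theta_ku)\,q^*d\pi\le C\theta_k^p .$$
Here we used the moment assumption, the boundedness of $\ln q^*$, and the identity $\int\chi(u)q^*d\pi=\mathrm{KL}(q^0|q^*)$. By (2.2) and Pinsker's inequality,
$$\Delta(\tilde q^k)\le\kappa\,\mathrm{KL}(\tilde q^k|q^*)\le C\theta_k^p.$$

*Step 3: a recursion.* Write $q=q^k$, $\tilde q=\tilde q^k$ and $\nu=(1-a)q+a\tilde q$. The density $q[1/\kappa]$ minimizes $\mathrm{KL}(\cdot|r)+L\,\mathrm{KL}(\cdot|q)$. Hence (2.1) and Pinsker's inequality give
$$\gamma\ge D-\mathrm{KL}(\nu|r)-L\,\mathrm{KL}(\nu|q)=a\big(D-\mathrm{KL}(\tilde q|r)\big)+B,$$
where $B=(1-a)\mathrm{KL}(q|\nu)+a\,\mathrm{KL}(\tilde q|\nu)-L\,\mathrm{KL}(\nu|q)$. Since $\tilde q/q\to1$ uniformly,
$$B=\frac a2\big(1-\kappa a+o(1)\big)\sum_i\int\frac{(\tilde q_i-q_i)^2}{q_i}\,d\pi_i ,$$
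which is nonnegative for large $k$. Concavity and (2.1) give $D-\mathrm{KL}(\tilde q|r)\ge F(\tilde q)-F(q)$. Thus, for large $k$,
$$\Delta_{k+1}\le(1-a)\Delta_k+C\theta_k^p .$$

For $j\le k$ we have $\theta_j\le(1-a)^{j-\sigma_k}$, so the recursion yields $\Delta_k\le Ck(1-a)^{p(k-\sigma_k)}$. Use this bound when $\sigma_k\le\sqrt k$, and (2.11) otherwise. We obtain $\limsup_k\Delta_k^{1/k}\le(1-a)^p$. Letting $a\to1/\kappa$ ends the proof. □

## 3. Application to variational Bayesian approximation

Suppose that the joint density of the data $y$ and the unknowns $x$ is $e^{W(x)}$ with respect to $\pi=\bigotimes_i\pi_i$, where $W$ is bounded and measurable. The negative free energy is $F=G+H$ with
$$G(q)=\int W\prod_iq_i\,d\pi,$$
and $F\le\ln p(y)$. Here $r(q)$ is the classical mean field update of all the factors. The residual $D(q)$ vanishes exactly at the solutions of the mean field equations.

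The functional $G$ is multilinear and in general not concave, so Algorithm 1 need not reach a global maximizer. For example, take two two-point factors and $W=Jx_1x_2$ with $J>1$. The uniform density is then a fixed point, but it is not a maximizer. Theorem 2.1(i) nevertheless applies.

Set $M_{ii}=0$ and, for $i\ne j$,
$$M_{ij}=\tfrac14\sup\big|W(x_i,x_j)-W(x_i',x_j)-W(x_i,x_j')+W(x_i',x_j')\big| .$$
The other variables are the same in the four terms, and the supremum is over all variables.

**Corollary 3.1.** *Let $W$ be bounded, and let $L>0$ be an upper bound for the spectral norm of $M$. For every $q^0\in\Omega_+$, Algorithm 1 satisfies*
$$\sum_{k\ge0}\min\Big\{D(q^k),\frac1{8L}\Big\}\le4(1+L)^2\big(\ln p(y)-F(q^0)\big).$$
*In particular $\sum_kD(q^k)<\infty$.*

*Proof.* A function $v_i$ of zero integral is $\frac12\|v_i\|_{L^1}$ times a difference of two probability densities. Changing $q$ into $q'$ one factor at a time therefore gives
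$$|\langle g(q')-g(q),v\rangle|\le\sum_{i,j}M_{ij}\|v_i\|_{L^1}\|q_j'-q_j\|_{L^1}\le L\|v\|\,\|q'-q\| .$$
So Hypothesis 1 holds, and we sum Theorem 2.1(i) over $k$. □

## 4. Conclusion

For concave $G$ with Lipschitz differential, the algorithm of Fraysse and Rodet converges linearly from every start in $\Omega_+$. For large $L$, its worst-case complexity is now known up to absolute constants. The slow examples all use initial densities with much lighter tails than the maximizer.

Our results do not cover the approximate step size used in the simulations of [12], nor the unbounded interactions of the Gaussian models considered there. The value of $1-\rho(L)$ is determined only up to a factor that tends to $4$ as $L\to\infty$.

## 5. Appendix

### 5.1. Proof of (2.10)

Let $K$ be large, and put $p=1/K$, $A=120$ and $\lambda=A/K$. Let $\alpha\le1/(1+A)$. All constants below are absolute. In particular they do not depend on $K$, on $\alpha$, or on the number $J$ of factors.

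*The problem.* For $1\le j\le J$, equip $[0,\infty)$ with
$$\pi_j=\frac{\delta_0+\lambda\,\nu_{p,e^j}}{1+\lambda}.$$
Let $z_j$ be the mass that the $j$-th factor gives to $(0,\infty)$, and let $G=-\frac K2\sum_jz_j^2$. Hypothesis 1 holds with constant $K$.

Consider densities proportional to $\exp(-\theta x+b_j1_{x>0})$, and put $w_j=e^j\theta^p$. Omitting the index $j$, we have
$$z=\frac{\lambda e^{b-w}}{1+\lambda e^{b-w}} .$$
The factor contributes to $-F$ the nonnegative amount $E+\ln(1+\lambda)$, where
$$E(w,b)=z(b-pw)+\ln(1-z)+\frac K2z^2 .$$
With $d=b+Kz$, a step $t\le1$ leads to
$$w(t)=(1-t)^pw,\qquad b(t)=b-td=(1-t)b-tKz .$$
Steps $t>1$ cannot be normalized. Start from $\theta=1$, with $b_j\in[-A,0]$ chosen so that $d_j=0$, and perform constant steps $\alpha$.

*Invariants.* If $b\le0$, then $0\le Kz\le Ae^{-w}$. Since $w$ decreases, induction shows that at every iterate $(w,b)$
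$$-Ae^{-w}\le b(t)\le0\qquad(0\le t\le1).\tag{5.1}$$
In particular $z$ is comparable to $\lambda e^{-w}$ at every point of every search path.

We claim that at every iterate
$$0\le d\le4Apw.\tag{5.2}$$
Let primes denote the next iterate. Since $z$ is a function of $b-w$, the mean value theorem gives some $\zeta\in[0,A]$ such that
$$d'=(1-\alpha(1+\zeta))\,d+\zeta(w-w').$$
Moreover $(1-\alpha)w\le(1-\alpha/2)w'$ and $0\le w-w'\le2p\alpha w'$. So (5.2) follows by induction.

*Steps $t\le1/2$.* Let $h=b+Kz-pw$, and let dots denote derivatives in $t$. From $\dot z=z(1-z)(\dot b-\dot w)$ we obtain
$$\dot E=(1-p)z\dot w+\dot zh .\tag{5.3}$$
On $[0,1/2]$ we have $w(t)\ge w(0)/2$. By (5.2), the quantities $\dot w,\ddot w,\dot b,h,\dot h$ are then all $O(pw)$. Also $\dot z=O(pwz)$ and $\ddot z=O(p(w+w^2)z)$. Hence
$$\dot E=-\frac{(1-p)p\,wz}{1-t}+O(p^2w^2z),\qquad\ddot E=O\big(p(w+w^3)z\big).$$

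The $w_j$ form a geometric progression of ratio $e$. Thus $\sum_jw_j^me^{-w_j}\le C$ for $m=1,2,3$. The sum for $m=1$ is at least $c$ whenever some $w_j$ lies in $[1,e]$. This is the case at all iterates up to $n=\lfloor JK/(2\alpha)\rfloor$, because $\theta^p\ge e^{-J}$ there. For large $K$ and $k<n$ we conclude that
$$cK^{-2}\le s_k\le CK^{-2},\qquad|\varphi_k'|+|\varphi_k''|\le CK^{-2}\ \text{ on }[0,1/2].\tag{5.4}$$

*Steps $t\ge1/2$.* We show that
$$\varphi_k(t)\ge\varphi_k(0)-C/K.\tag{5.5}$$
On $[0,\infty)\times[-A,0]$, the function $E$ is $C\lambda$-Lipschitz, by the computation leading to (5.3). It also satisfies $|E|\le C\lambda(1+w)e^{-w}$ there.

A factor with $w_j(0)\le\ln A$ moves by at most $Cw_j(0)$ in the variables $(w,b)$, by (5.2). Together, these factors change $\varphi_k$ by at most $C\lambda$.

Now consider the factors with $w_j(0)>\ln A$. At $t=0$ their values of $E$ sum to at most $C\lambda$. At time $t$, the values of those with $w_j(t)\ge1$ sum to at least $-C\lambda$. For each remaining one, $w_j(t)<1$, and $b_j(t)\ge-1$ by (5.1). Then $\lambda e^{-2}/2\le z\le1/2$, and so
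$$E\ge z\Big(-4+\frac{Kz}2\Big)\ge z\Big(-4+\frac A{4e^2}\Big)\ge0 .$$
This proves (5.5).

*Application of Lemma 2.5.* Choose $\alpha=c_1/K$ with $c_1>0$ a small absolute constant. For $t\le1/2$, condition (2.8) follows from (5.4) and Taylor's formula. For $t\ge1/2$, (5.4) and (5.5) give $\varphi_k(t)\ge\varphi_k(\alpha)-C/K$, whereas
$$\frac{s_k(t-\alpha)^2}{10\alpha}\ge\frac c{c_1K}.$$
So (2.8) holds there too. By (5.4), Lemma 2.5 applies with an absolute constant $\Lambda$. It gives a problem with Lipschitz constant $C''K$, and we take $K=L/C''$.

*Choice of $J$.* The initial gap is the sum of the gaps of the factors, and each of these is at most $C/K$. For $j$ larger than an absolute constant, the gap of the $j$-th factor is at least $1/(4K)$. Indeed its initial value of $E$ is at least $-1/(4K)$, while the density with $b=0$ and $z=1/K$ has $E\le-1/(2K)$.

Let $J$ be the largest integer for which the total initial gap is at most $7\Delta/8$. Suppose that $\Delta\ge C'/L$ with $C'$ large. Then this gap is at least $3\Delta/4$, and $J\ge cK\Delta$. Consequently $n\ge cK^3\Delta$. Also $2\alpha s_0\le\Delta/8$, so the enlarged problem has initial gap at most $\Delta$.

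By (5.4), each of the first $n$ iterations lowers the gap of the original $J$ factors by at most $C\alpha K^{-2}\le CK^{-3}$. The gap of the enlarged problem therefore exceeds $\Delta/2$ for at least $cK^3\Delta$ iterations. □

### 5.2. Proof of Theorem 2.3(ii)

The example keeps a two-point factor in a zigzag motion, like that of Euclidean steepest descent [1], while a stable factor converges slowly.

Take one two-point factor with mean $m=\tanh y$, and one stable factor of index $p$ with relative entropy $S$. Let $G=-\frac L2m^2$, and put
$$a(y)=y+L\tanh y,\qquad B(y)=I(\tanh y)+\frac L2\tanh^2y .$$
Then $a(y)\sim\kappa y$ at $0$, $B'(0)=0$ and $B''(0)=\kappa$. The gap is $B(y)+S$, and the line search minimizes
$$\varphi(t)=B(y-ta(y))+(1-t)^pS\qquad(0\le t\le1).$$
A point $\alpha\in(0,1)$ is stationary exactly when $S=\Sigma(y,\alpha)$, where
$$\Sigma(y,\alpha)=-\frac{(1-\alpha)^{1-p}}p\,a(y)B'(y-\alpha a(y)).$$
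As $y\to0$, uniformly in $\alpha$,
$$\frac{\Sigma(y,\alpha)}{y^2}\longrightarrow\frac{\kappa^2}p(\kappa\alpha-1)(1-\alpha)^{1-p}.\tag{5.6}$$

By the intermediate value theorem, some $\alpha_*\in(1/\kappa,2/\kappa)$ satisfies $(\kappa\alpha_*-1)^2=(1-\alpha_*)^p$. Put $\ell=\kappa\alpha_*-1\in(0,1)$, and let $U=[\alpha_*-\eta,\alpha_*+\eta]\subset(1/\kappa,2/\kappa)$. For $\alpha\in U$ and small $y\ne0$, we have $\Sigma(y,\alpha)>0$ and $0<|y-\alpha a(y)|<|y|$.

*Stationary steps are optimal.* Suppose that $S=\Sigma(y,\alpha)$ with $\alpha\in U$. The second derivative of $t\mapsto B(y-ta(y))$ is $(\kappa^3+o(1))y^2$, uniformly on $[0,1]$. By (2.7) and (5.6), as $(y,\alpha)\to(0,\alpha_*)$,
$$\varphi(t)-\varphi(\alpha)\ge\kappa^3y^2(t-\alpha)^2\Big(\frac12-\frac{(1-p)\ell}{p(L-\ell)}+o(1)\Big).$$
The limit of the bracket is positive, because $p\ge2/(L+1)>2\ell/(L+\ell)$. So, when $\eta$ and $|y|$ are small, $\alpha$ is the unique optimal step.

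*An infinite sequence of stationary steps.* Two consecutive steps $\alpha,\alpha'\in U$ are compatible when
$$Q(y,\alpha,\alpha'):=\ln\frac{\Sigma(y-\alpha a(y),\alpha')}{(1-\alpha)^p\,\Sigma(y,\alpha)}=0 .$$
By (5.6), as $y\to0$ the function $Q$ converges uniformly on $U^2$ to
$$\ln\frac{\kappa\alpha-1}{1-\alpha}+\ln\big((\kappa\alpha'-1)(1-\alpha')^{1-p}\big).$$
This limit vanishes at $(\alpha_*,\alpha_*)$. Its partial derivatives there are
$$\frac\kappa\ell+\frac1{1-\alpha_*}\qquad\text{and}\qquad\frac\kappa\ell-\frac{1-p}{1-\alpha_*},$$
and the first exceeds the absolute value of the second. We can therefore fix a small $\eta$, and then a small $y_0>0$, such that
$$Q(y,\alpha_*-\eta,\alpha')<0<Q(y,\alpha_*+\eta,\alpha')\qquad(\alpha'\in U,\ 0<|y|\le y_0).$$

For a sequence $(\alpha_k)\in U^{\mathbb N}$, define $y_{k+1}=y_k-\alpha_ka(y_k)$. We use the Poincaré–Miranda theorem [14]: a continuous map from an $n$-dimensional cube to $\mathbb R^n$ has a zero if, for each $k$, its $k$-th component has opposite signs on the two $k$-th faces.

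Fixing $\alpha_n=\alpha_*$, this theorem provides a solution of the equations $Q(y_k,\alpha_k,\alpha_{k+1})=0$ for $0\le k<n$. The solution sets are closed, nonempty and nested in the compact space $U^{\mathbb N}$. Hence one sequence solves all the equations.

Start the stable factor at $\theta=1$, with its scale chosen so that $S_0=\Sigma(y_0,\alpha_0)$. By induction, $S_k=\Sigma(y_k,\alpha_k)$ and $\alpha_k$ is the unique optimal step, for every $k$. Since $\alpha_k<2/\kappa$,
$$\Delta_k\ge S_k\ge S_0\Big(\frac{L-1}{L+1}\Big)^{pk}.$$
The initial log-density of the stable factor is $-x$ plus a constant, so it has moments of all orders less than $p$. □
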